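# A logistic covariate model improves efficiency up to dimension n/log n

Claude

*Autonomous unpublished manuscript*

**Abstract:** A logistic model for a binary exposure given $p$ predictors can reduce the variance of an estimated outcome mean. Existing theory for this gain keeps $p$ fixed. We show that, without sparsity, it has a dimension threshold of order $n/\log n$. Suppose that the outcome is bounded, the exposure probabilities are bounded away from zero and one, and the standardized predictor vector has squared length $O(p)$. If $p\le cn/\log n$, a robust augmented estimator attains the semiparametric bound whenever the working outcome regression is consistent, at any rate. If $p\ge Cn/\log n$, there are families of such laws for which the bound promises an arbitrarily large gain, yet the sample mean is asymptotically minimax. The positive result also holds for sub-Gaussian predictors when the log odds have bounded second moment. It rests on a theorem about logistic regression itself: solving the score equation with random complex weights and averaging the solutions removes all but a negligible part of the bias. This gives efficient Wald inference for every contrast in any fixed design whose leverages are at most $c/\log n$ and whose Fisher information is comparable to its Gram matrix on a known convex parameter set. The leverage condition is sharp up to the constant.

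**MSC2020 subject classifications:** Primary 62G20, 62J12; secondary 62C20.

**Keywords and phrases:** Augmented estimator, bias correction, high-dimensional logistic regression, leverage, semiparametric efficiency.

## 1. Introduction

How large can a covariate model be and still help us estimate the mean of an outcome? Let $Y$ be a clinical response, $A$ a binary exposure, and $W\in\mathbb R^p$ a vector of baseline predictors. Suppose that all we know about the covariates $X=(A,W)$ is
$$\Pr(A=1\mid W)=\pi(W)=\sigma(\gamma^{\rm T}W),\qquad \sigma(x)=1/(1+e^{-x}).\tag{1}$$
To estimate $\theta=E(Y)$ from a random $n$-sample, Mao (2024) proposed replacing the sample mean $\mathbb P_nY$ by
$$\mathbb P_n\big[Y-\hat\tau(W)\{A-\sigma(\hat\gamma^{\rm T}W)\}\big].\tag{2}$$
Here $\hat\gamma$ is the maximum likelihood estimator (MLE), and $\hat\tau$ is a working estimate of $\tau(W)=E(Y\mid A=1,W)-E(Y\mid A=0,W)$. For fixed $p$, this estimator is valid under a wrong working model and efficient under a correct one. In Mao's simulations with penalized fits, the advantage faded as $p$ approached $n$. The high-dimensional theory was left open.

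The difficulty is that the fitted residuals in (2) have a bias of order $p/n$, which must be compared with a standard error of order $n^{-1/2}$. General normal approximations for the MLE accordingly need $p^2=o(n)$, up to logarithms (Portnoy, 1988; He and Shao, 2000). Removing the leading bias term extends the range to about $p=o(n^{2/3})$. This was shown for estimators using a logistic exposure model by Su et al. (2023), and for $Z$-estimators by Lin et al. (2024).

Larger dimensions have been reached with other structure. Smooth functionals of a suitably concentrated base estimator can be handled for $p\le n^a$ with $a<1$ (Koltchinskii and Li, 2023). Higher-order influence functions allow about $n/\log^3n$ basis functions when nuisance errors are approximated linearly in the basis (Robins et al., 2008; Mukherjee, Newey and Robins, 2017). Gaussian designs permit an exact analysis with $p$ proportional to $n$, although the classical variance formulas then change (Sur and Candès, 2019; Yadlowsky, 2022). These results do not determine how far the classical efficiency gain survives when the law of $W$ is unspecified.

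We show that the answer is $n/\log n$, for a bounded outcome under overlap and bounded leverage. Below a constant multiple of this dimension, the whole gain is attainable with a consistent working regression (Theorem 2 and Proposition 1). Above another constant multiple, the whole gain can be lost, even if the outcome regression and the law of $W$ are known (Theorem 3).

The main step concerns logistic regression with a fixed design. For least squares, all contrasts are asymptotically normal as soon as the largest leverage tends to zero (Huber, 1973). Theorem 1 and Corollary 1 give a logistic counterpart. When the Fisher information is comparable to the Gram matrix, a largest leverage of $c/\log n$ suffices, and this order cannot be improved. The estimator is a weighted bootstrap average whose weights have mean one and all higher moments zero. Such weights are necessarily complex.

Imaginary Gaussian noise was used to remove bias by Stefanski (1989). Our weights play a similar role for binary data. We analyze them by Lindeberg's replacement method (see Chatterjee, 2006), without expanding the bias. The lower bound applies moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016) to a design with many strata, in the spirit of Neyman and Scott (1948).

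## 2. General theory

### 2.1. Set-up

Assume throughout that (1) holds, $|Y|\le1$ and $n\ge3$. The law of the data may depend on $n$. Write $v(W)=\pi(W)\{1-\pi(W)\}$. Vector norms are Euclidean unless indicated, and matrix norms are operator norms.

When $\Sigma=E(WW^{\rm T})$ is finite and nonsingular, let $\tilde W=\Sigma^{-1/2}W$. For a bounded function $f$, define
$$f_\perp(W)=f(W)-\beta_f^{\rm T}W,\qquad \beta_f=\arg\min_\beta E\big[v(W)\{f(W)-\beta^{\rm T}W\}^2\big].$$
By Mao (2024, Section 3.2), the efficient influence function for $\theta$ and its variance are
$$\phi=Y-\theta-\{A-\pi(W)\}\tau_\perp(W),\qquad V_{\rm eff}={\rm var}(Y)-E\{v(W)\tau_\perp(W)^2\}.\tag{3}$$
To attain (3), we need fitted residuals that act like the true residuals with their projection on the predictors removed.

### 2.2. Complex weights and fitted residuals

In this subsection the design is fixed. Let $\mathbf W$ have rows $w_1^{\rm T},\ldots,w_N^{\rm T}$, where $N\le n$. Let $\mathcal L\subset\mathbb R^N$ be its column space, $\mathcal L_{\mathbb C}$ the complex span of $\mathcal L$, and $H$ the orthogonal projection onto $\mathcal L$. The largest leverage is $\kappa=\max_iH_{ii}$.

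The $A_i$ are independent Bernoulli variables with means $\pi_i=\sigma(\eta_i)$, where $\eta=\mathbf W\gamma$. Put
$$\varepsilon=A-\pi,\qquad v_i=\sigma'(\eta_i),\qquad D={\rm diag}(v_i),\qquad K=\mathbf W(\mathbf W^{\rm T}D\mathbf W)^{+}\mathbf W^{\rm T},$$
where $+$ denotes the pseudoinverse. Thus $KD$ is the $D$-weighted projection onto $\mathcal L$.

We assume that a closed convex set $\Theta\subset\mathcal L$ and a constant $b\in(0,1/4]$ are given such that
$$\eta\in\Theta,\qquad \sum_i\sigma'(x_i)y_i^2\ge b\|y\|^2\quad\text{for all }x\in\Theta,\ y\in\mathcal L.\tag{4}$$
For example, if $\|\eta\|_\infty\le B$, then (4) holds for every design with $\Theta=\{x\in\mathcal L:\|x\|_\infty\le B\}$ and $b=\sigma'(B)$.

Let $R=192/b$ and $q=6/R^2$. Define a random weight $\zeta$ that equals $1$ with probability $1-q$. The remaining mass lies on the circle $\zeta=Re^{\mathrm i\vartheta}$, with density
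$$g(\vartheta)=1+\frac2R\cos\vartheta-(1-q)P(\vartheta),\qquad P(\vartheta)=1+2\sum_{k\ge1}R^{-k}\cos k\vartheta,$$
with respect to $d\vartheta/(2\pi)$.

**Lemma 1** (Linearizing weights). *This defines a probability law, and $E|\zeta-1|\le b/24$. If $F$ is continuous on $\{|z|\le R\}$ and holomorphic in its interior, then*
$$EF(\zeta)=F(0)+F'(0).\tag{5}$$

*Proof.* Since $P\ge(R-1)/(R+1)\ge1/2$,
$$g=qP-2\sum_{k\ge2}R^{-k}\cos k\vartheta\ge q/2-3/R^2=0.$$
Its integral is $q$, so $E|\zeta-1|\le q(R+1)\le8/R=b/24$. By the Cauchy and Poisson formulas, the circle contributes $F(0)+F'(0)-(1-q)F(1)$ to the expectation. The atom at $1$ cancels the last term. □

Draw independent weights $\zeta_1,\ldots,\zeta_N$ from this law, independently of the data. Consider the weighted score equation
$$\sum_i\zeta_iw_i\{A_i-\sigma(z_i)\}=0,\qquad z\in\mathcal Z=\Theta+\{u\in\mathcal L_{\mathbb C}:\|u\|_\infty\le1/2\}.\tag{6}$$
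Let $z$ be its solution if there is exactly one, and any measurably chosen point of $\mathcal Z$ otherwise. With $E_\zeta$ denoting expectation over the weights, define
$$\hat\eta={\rm Re}\,E_\zeta(z),\qquad \hat e_i={\rm Re}\,E_\zeta\big[\zeta_i\{A_i-\sigma(z_i)\}\big].\tag{7}$$

The reason for this construction is (5). Averaging over $\zeta_i$ retains only the first-order effect of adding observation $i$, and that effect is affine in $A_i$. We may therefore replace $A_i$ by $\pi_i$ without changing the expectation. Once every response has been replaced, (6) is solved by the true $\eta$, whatever the weights. This argument needs the solution to stay in a region of holomorphy, which is where the leverage condition enters.

**Theorem 1** (Linear expansion at small leverage). *There are constants $c_0\in(0,1/12]$ and $C$, depending only on $b$, with the following property. If (4) holds and $\kappa\le c_0/\log n$, then*
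$$\hat\eta-\eta=K\varepsilon+r_1,\qquad \hat e=(I-DK)\varepsilon+r_2,$$
*where, for $l=1,2$ and every $y\in\mathbb R^N$,*
$$\|Er_l\|\le Cn^{-3},\qquad E(y^{\rm T}r_l)^2\le C\kappa\|y\|^2.$$

The proof is in Section 5. Let $\hat D$ and $\hat K$ denote $D$ and $K$ evaluated at $\hat\eta$. If $\mathbf W$ has full column rank, define $\tilde\gamma$ by $\mathbf W\tilde\gamma=\hat\eta$, and put $\mathcal I=\mathbf W^{\rm T}D\mathbf W$ and $\hat{\mathcal I}=\mathbf W^{\rm T}\hat D\mathbf W$.

**Corollary 1** (Efficient Wald inference). *Consider any sequence of full-rank designs satisfying the conditions of Theorem 1, with $b$ fixed and $n\to\infty$. For any nonzero vectors $a=a_n$,*
$$E\{a^{\rm T}(\tilde\gamma-\gamma)\}^2=\{1+O(\kappa^{1/2})\}\,a^{\rm T}\mathcal I^{-1}a,\qquad \frac{a^{\rm T}(\tilde\gamma-\gamma)}{(a^{\rm T}\hat{\mathcal I}^{-1}a)^{1/2}}\to_dN(0,1).$$

*Remark 1.* The expectations in (7) may be replaced by averages over $T$ draws of the weights. Theorem 1 then holds with $\kappa+1/T$ in the second-moment bound. Outside an event of negligible probability, each root is the limit of a geometrically convergent iteration involving projection onto the convex set $\mathcal Z$. Both facts are verified in Section 5.

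### 2.3. Robust augmented estimation

Return to random predictors. We need just one of the following two conditions, with known constants $B$ and $L$.

(C1) (Overlap): $|\gamma^{\rm T}W|\le B$ almost surely. The dimension and the law of $W$ are otherwise arbitrary.

(C2) (Sub-Gaussian predictors): $\Sigma$ is finite and nonsingular, $E\exp\{(a^{\rm T}\tilde W)^2/L^2\}\le2$ for all unit vectors $a$, and $E(\gamma^{\rm T}W)^2\le B^2$. Moreover, $p\le cn/\log n$ for a sufficiently small $c=c(B,L)>0$.

Under (C1), use $\Theta=\{x\in\mathcal L:\|x\|_\infty\le B\}$ and $b=\sigma'(B)$. Under (C2), use $\Theta=\{x\in\mathcal L:\|x\|^2\le nB^2\}$ and the constant $b=b(B,L)$ given in Section 5.6. Set
$$\kappa_n=c_0/\log n,\qquad \ell_n=n\kappa_n/12.$$

Split the sample into two folds of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. In fold $k$, delete observations of leverage greater than $\kappa_n$ one at a time, recomputing the leverages, until none is left to delete. Call the retained set $S_k$; it may be empty.

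The leverage of observation $i$ within a set $S$ is $\sup_a(a^{\rm T}W_i)^2/\sum_{j\in S}(a^{\rm T}W_j)^2$, with $0/0=0$. It can only increase when $S$ shrinks. Hence $S_k$ contains every subset of the fold whose own leverages are at most $\kappa_n$.

Compute (7) within $S_k$. Let $\hat\tau_k$ be any working estimate of $\tau$, bounded in absolute value by $2$ and fitted on the other fold. Define
$$\hat\theta=\mathbb P_nY-\frac1n\sum_{k=1}^2\sum_{i\in S_k}\hat\tau_k(W_i)\hat e_i.\tag{8}$$
For variance estimation, let $\hat t=(I-\hat K\hat D)\{\hat\tau_k(W_i)\}_{i\in S_k}$ within each retained set. Put
$$\hat V=\frac1n\sum_{i=1}^n\big[Y_i-\hat\theta-\hat t_i\{A_i-\sigma(\hat\eta_i)\}\big]^2,$$
where the last term in the brackets is zero for deleted observations.

Let $\tau^*$ be any nonrandom function with $|\tau^*|\le2$, thought of as the limit of the working regression. Define
$$\Delta_n^2=\max_kE\!\int(\hat\tau_k-\tau^*)^2d\mathbb P_W,\qquad \phi^*=Y-\theta-\{A-\pi(W)\}\tau^*_\perp(W).$$
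The share of the predictor distribution with high leverage is measured by
$$\omega_n=\Pr(\|\tilde W\|^2>\ell_n)+\big\|E\{\tilde W\tilde W^{\rm T}1(\|\tilde W\|^2>\ell_n)\}\big\|.$$

**Theorem 2** (Augmented estimator). *Assume (C1) or (C2). The following statements hold with $C$ depending only on $B$ and, under (C2), on $L$.*

*(a) For any working regression, $|E\hat\theta-\theta|\le Cn^{-3}$ and $nE(\hat\theta-\theta)^2\le C$. With $\tau^*=\tau$,*
$$nE(\hat\theta-\theta)^2\le{\rm var}(Y)+C\{\Delta_n+(\log n)^{-1/2}\}.$$

*(b) If $\Sigma$ is finite and nonsingular, then*
$$nE(\hat\theta-\theta-\mathbb P_n\phi^*)^2\le C(\Delta_n^2+\omega_n+1/\log n).$$
*In particular, $nE(\hat\theta-\theta)^2=V_{\rm eff}+o(1)$ if $\tau^*=\tau$ and $\Delta_n+\omega_n\to0$.*

*(c) In the setting of (b), if $\Delta_n+\omega_n\to0$ and ${\rm var}(\phi^*)$ is bounded away from zero, then $(n/\hat V)^{1/2}(\hat\theta-\theta)\to_dN(0,1)$. This does not require $\tau^*=\tau$.*

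Under (C1), part (a) holds for all $p$ and all laws of $W$. With a consistent working regression, an overly large covariate model can cost us the gain, but it cannot make (8) asymptotically worse than the sample mean.

## 3. Applications

### 3.1. Predictors with bounded leverage or light tails

The index $\omega_n$ is easy to bound for common designs.

**Proposition 1** (Full efficiency gain). *We have $\omega_n\to0$ in each of the following cases, with $\Sigma$ finite and nonsingular and $B,L$ fixed.*

1. *(C1) holds, $\|\tilde W\|^2\le Lp$ almost surely, and $p\le c_0n/(12L\log n)$.*
2. *(C1) holds, $E(a^{\rm T}\tilde W)^4\le L$ for all unit vectors $a$, and $p=o(n/\log n)$.*
3. *(C2) holds.*

*In each case, (8) attains $V_{\rm eff}$ whenever $\Delta_n\to0$ with $\tau^*=\tau$.*

*Proof.* In the first case $\omega_n=0$. In the second, $E\|\tilde W\|^2=p$, so the Markov and Cauchy–Schwarz inequalities give $\omega_n\le p/\ell_n+(Lp/\ell_n)^{1/2}$. The third case is checked in Section 5.6. □

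The first case covers bounded predictors when the eigenvalues of $\Sigma$ are bounded away from zero. It also covers indicators of $p$ categories with comparable frequencies. The third covers Gaussian predictors with any nonsingular covariance matrix and a dense $\gamma$.

### 3.2. Predictors with many strata

The first case of Proposition 1 is sharp up to its constant. Let $e_1,\ldots,e_p$ be the coordinate vectors and let $w_0=p^{-1}\sum_je_j$. For a fixed $\alpha\in(0,1/2]$, take
$$\Pr(W=w_0)=\alpha,\qquad \Pr(W=e_j)=\frac{1-\alpha}p,\qquad Y=(2A-1)1(W=w_0).\tag{9}$$
There are $p$ small strata, each with its own log odds of exposure. There is also a reference group whose log odds equal their average.

The coordinates of $W$ sum to one, so the model contains an intercept. Also $\Sigma\ge(1-\alpha)I/p$, which gives $\|\tilde W\|^2\le2p$.

**Theorem 3** (Loss of the entire gain). *For every $B>0$ there is a constant $C_B$ with the following property. If $p\ge C_Bn/\log n$, there are families $\mathcal P_n$ of laws satisfying (1), (9) and (C1) such that, uniformly over $\mathcal P_n$,*
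$${\rm var}(Y)\to\alpha,\qquad V_{\rm eff}\to\alpha^2.$$
*Nevertheless, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathbb P\in\mathcal P_n}nE(T_n-\theta)^2\ge\alpha.$$

The tangent space calculation thus promises a relative efficiency of $1/\alpha$, but the sample mean is asymptotically minimax. Only $\gamma$ is unknown in this example. Its proof also shows that the leverage condition in Theorem 1 has the right order.

**Corollary 2** (Necessity of the logarithm). *For every $B>0$, there is a sequence of balanced one-way layouts with $n$ observations and $\kappa\asymp1/\log n$ for which the following holds. The average of the group log odds has Cramér–Rao bound $O(1/n)$, but no estimator of it is uniformly root-$n$ consistent over $\gamma\in[-B,B]^p$.*

## 4. Discussions

In fixed dimension, the value of a covariate model is read off from its tangent space. Proposition 1 extends that calculation to almost linear dimension for the logistic model, and Theorem 3 shows where it can fail. In (9), the small strata help only if their average log odds can be estimated at rate $n^{-1/2}$. A stratum with $m$ observations supplies unbiased estimates only of polynomials of degree at most $m$ in its exposure probability. Approximating the logit to the required accuracy takes degree of order $\log n$.

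The threshold is a worst-case statement over designs with bounded leverage, and its two constants do not match. Theorem 3 does not rule out gains in higher dimension for Gaussian designs or for sufficiently sparse coefficients. The constants in our construction were chosen for the proof and are conservative. We make no claim about its performance at moderate sample sizes.

As with (2), robustness refers to the outcome regression; model (1) must be correct. We have also restricted attention to the mean of a bounded outcome with no model for its distribution. Identity (5) is not specific to logistic regression, and it would be useful to know which other analytic estimating equations admit a version of Theorem 1.

## 5. Proofs and technical details

In Sections 5.1–5.5, the constants $C,c_1,c_2,\ldots$ depend only on $b$, and $C$ may change from line to line. The constant $c_0$ is chosen last. If $H=0$, Theorem 1 holds with zero remainders. Otherwise $\kappa\ge1/n$, which we assume from now on.

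### 5.1. Preliminaries

We use two standard tools.

First, let $Z$ be a bounded real function of independent variables. Let $Z^{(i)}$ be its value when the $i$th variable is replaced by an independent copy, and put $U=\sum_i(Z-Z^{(i)})^2$. Then, for $\lambda>0$,
$${\rm var}(Z)\le EU,\qquad {\rm Ent}(e^{\lambda Z})\le\lambda^2E(e^{\lambda Z}U),\tag{10}$$
where ${\rm Ent}(F)=E(F\log F)-EF\log EF$ (Boucheron, Lugosi and Massart, 2013, Theorems 3.1 and 6.15). The variance bound extends to complex $Z$ through real and imaginary parts.

Second, let $G$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $l$. The matrix Chernoff inequalities (Tropp, 2012, Theorem 1.1) give
$$\begin{aligned}\Pr(\|G\|\ge t)&\le d\,2^{-t/l}\qquad(t\ge6\|EG\|),\\ \Pr\{\lambda_{\min}(G)\le\lambda_{\min}(EG)/2\}&\le d\exp\{-\lambda_{\min}(EG)/(8l)\}.\end{aligned}\tag{11}$$

On $|{\rm Im}\,z|\le\pi/2$ we have $|\sigma(z)|\le1$ and $|\sigma''(z)/\sigma'(z)|=|\tanh(z/2)|\le1$. For real $x$ and $|u|\le1/2$, it follows that $\sigma'(x+u)=\sigma'(x)e^w$ with $|w|\le|u|$. Consequently,
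$${\rm Re}\,\sigma'(x+u)\ge\sigma'(x)/2,\qquad |\sigma'(x+u)|\le1/2,\qquad |\sigma''(x+u)|\le1/2.\tag{12}$$

Condition (4) gives $\|K\|\le1/b$. We also have $K=HK=KH$, and $KDu=u$ for $u\in\mathcal L_{\mathbb C}$. Taking $y=x$ in (4) and using $x_i^2\sigma'(x_i)\le1$ shows that $\|x\|^2\le n/b$ on $\Theta$. Thus every point of $\mathcal Z$ has norm at most $Cn^{1/2}$.

Define $M=\|H\,{\rm diag}(|\zeta_i-1|)\,H\|$. The matrix inside the norm is a sum of independent terms of norm at most $(R+1)\kappa$. By Lemma 1 and (11),
$$\Pr(M>b/4)\le ne^{-c_1/\kappa}.\tag{13}$$
Changing one weight within the disc of radius $R$ changes $M$ by at most $(R+1)\kappa$. We take $c_0$ small enough that this is at most $b/4$.

Write $\circ$ for the coordinatewise product, and let $\Psi(z)=H[\zeta\circ\{\sigma(z)-A\}]$. Equation (6) says $\Psi(z)=0$. For $z,z'\in\mathcal Z$, integration along the segment between them, together with (4) and (12), gives
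$${\rm Re}\,\langle z-z',\Psi(z)-\Psi(z')\rangle\ge\tfrac12(b-M)\|z-z'\|^2.\tag{14}$$
Hence (6) has at most one root when $M\le b/2$.

The map $\Psi$ is also $R/2$-Lipschitz on $\mathcal Z$. When $M\le b/2$, the map that projects $z-(b/R^2)\Psi(z)$ onto $\mathcal Z$ is therefore a contraction, with squared factor at most $1-b^2/(4R^2)$. A root of (6) is its fixed point. This is the iteration in Remark 1.

### 5.2. An auxiliary fixed point and its sensitivity

We introduce a truncated equation that depends on $\eta$ and is used only in the proof. Let $\delta=b/6$. Choose a $1$-Lipschitz map $\chi:\mathbb C\to\mathbb C$, with bounded second real derivatives, such that $\chi(u)=u$ for $|u|\le\delta$ and $|\chi|\le3\delta$. Smooth truncation of the real and imaginary parts gives such a map.

A *configuration* is a list of pairs $(\zeta_i,a_i)$ with $|\zeta_i|\le R$ and $a_i\in[0,1]$. For a given configuration, put
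$$s_i(u_i)=\sigma\{\eta_i+\chi(u_i)\},\qquad f_i(u_i)=v_i\chi(u_i)+\zeta_i\{a_i-s_i(u_i)\}.$$
By (12),
$$|f_i(u_i)-f_i(u_i')|\le(b/4+|\zeta_i-1|/2)\,|u_i-u_i'|.$$
Pair $f(u)-f(u')$ with a unit vector in $\mathcal L_{\mathbb C}$ and apply the Cauchy–Schwarz inequality. This gives
$$\|H\{f(u)-f(u')\}\|\le(b/4+M/2)\|u-u'\|\qquad(u,u'\in\mathcal L_{\mathbb C}).$$
If $M\le b/2$, the map $Kf$ is thus a contraction on $\mathcal L_{\mathbb C}$ with factor $1/2$. Let $u$ be its fixed point in that case, and put $u=0$ otherwise. In all cases $\|u\|\le Cn^{1/2}$.

If $M\le b/2$ and $\|u\|_\infty\le\delta$, the fixed point equation reduces to
$$H[\zeta\circ\{a-\sigma(\eta+u)\}]=0.$$
For $a=A$, uniqueness then shows that the vector $z$ in (7) is $\eta+u$.

**Lemma 2** (Sensitivity). *Fix a configuration with $M\le b/4$. For each $i$, change its $i$th pair arbitrarily, and call the resulting fixed point $u^{(i)}$. Put $d_{ji}=u_j^{(i)}-u_j$, and let $Q$ be the matrix with entries $Q_{ji}=|d_{ji}|^2$. If $c_0$ is small enough, then*
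$$\max_{j,i}|d_{ji}|\le C\kappa,\qquad \|Q\|\le C\kappa,\qquad \sum_i\Big|\sum_jy_jd_{ji}\Big|^2\le C\|Hy\|^2\quad(y\in\mathbb C^N).$$
*In particular, $\sum_i|d_{ji}|^2\le C\kappa$ for every $j$.*

*Proof.* Every modified configuration has $M\le b/2$. Let $e_i$ now denote a coordinate vector in $\mathbb R^N$. With $f$ referring to the original configuration,
$$d_{\cdot i}=K\{f(u+d_{\cdot i})-f(u)\}+Ke_ih_i,\qquad |h_i|\le C.$$
Contraction gives $\|d_{\cdot i}\|\le C\kappa^{1/2}$. Since $d_{\cdot i}\in\mathcal L_{\mathbb C}$, we get $|d_{ji}|\le\|He_j\|\|d_{\cdot i}\|\le C\kappa$.

Let $J$ be the real-linear derivative of $Kf$ at $u$, acting on $\mathcal L_{\mathbb C}$. Then $\|J\|\le1/2$, and Taylor's theorem gives
$$d_{\cdot i}=(I-J)^{-1}K(e_ih_i+g_{\cdot i}),\qquad |g_{ji}|\le CQ_{ji}.$$
The real-linear functional $x\mapsto{\rm Re}\{y^{\rm T}(I-J)^{-1}Kx\}$ can be written as ${\rm Re}(\beta^{\rm T}x)$, where $\|\beta\|\le C\|Hy\|$. The vector $\beta$ does not depend on $i$, and
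$$|{\rm Re}(y^{\rm T}d_{\cdot i})|\le C|\beta_i|+C\sum_j|\beta_j|Q_{ji}.$$
The imaginary part is treated in the same way. Therefore
$$\sum_i|y^{\rm T}d_{\cdot i}|^2\le C\|Hy\|^2(1+\|Q\|^2).\tag{15}$$

Let $S$ be the largest row sum of $Q$. Its column sums are at most $C\kappa$, so $\|Q\|^2\le C\kappa S$ by the Schur test. Taking $y=e_j$ in (15) yields $S\le C\kappa(1+\kappa S)$. For small $\kappa$, this gives $S\le C\kappa$, and hence $\|Q\|\le C\kappa$. Substitution in (15) finishes the proof. □

### 5.3. Concentration and removal of the bias

For $0\le k\le N$, consider the random configuration with the weights of Lemma 1 and responses
$$a_i=A_i\quad(i\le k),\qquad a_i=\pi_i\quad(i>k).$$
Write $u^{[k]}$ for the corresponding vector $u$, and define
$$\mathcal E_k=\{M\le b/4,\ \|u^{[k]}\|_\infty\le\delta/2\}.$$

**Lemma 3** (Small bias implies concentration). *If $c_0$ is small enough and $\max_j|Eu_j^{[k]}|\le1/n$, then*
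$$\max_jE|u_j^{[k]}|^2\le C\kappa,\qquad \Pr(\mathcal E_k^c)\le\epsilon_n:=2ne^{-c_2/\kappa},$$
*where $0<c_2\le c_1$.*

*Proof.* By (10), Lemma 2 and (13), the variance of $u_j^{[k]}$ is at most $C\kappa+Cn^3e^{-c_1/\kappa}\le C\kappa$. This proves the first claim.

Let $Z=\min(|u_j^{[k]}|,1)$. Then $EZ\le C\kappa^{1/2}\le\delta/4$. The quantity $U$ in (10) is at most $C\kappa$ when $M\le b/4$, and at most $n$ always. Since $1\le e^{\lambda Z}\le e^\lambda$, for $0<\lambda\le c_1/(2\kappa)$ we have
$$\frac{{\rm Ent}(e^{\lambda Z})}{\lambda^2Ee^{\lambda Z}}\le C\kappa+n^2e^{\lambda-c_1/\kappa}\le C\kappa.$$
The left side is the derivative of $\lambda^{-1}\log Ee^{\lambda Z}$. Integration gives $\log Ee^{\lambda(Z-EZ)}\le C\kappa\lambda^2$. Taking $\lambda$ to be a small constant multiple of $1/\kappa$, we obtain
$$\Pr(Z>\delta/2)\le\exp(C\kappa\lambda^2-\lambda\delta/4)\le e^{-c_2/\kappa}.$$
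A union bound over $j$, together with (13), completes the proof. □

The next lemma supplies the hypothesis of Lemma 3 by induction.

**Lemma 4** (Negligible bias). *If $c_0$ is small enough, then for all $j$ and $k$,*
$$|Eu_j^{[k]}|\le n^{-4},\qquad \big|E[\zeta_j\{s_j(u_j^{[k]})-\pi_j\}]\big|\le n^{-4}.$$

*Proof.* Let $\Phi$ denote any of the functions $u_j$ or $\zeta_j\{s_j(u_j)-\pi_j\}$ of a configuration, and let $\Phi^{[k]}$ be its value at the $k$th random configuration. All these functions are bounded by $C_1n^{1/2}$ for some $C_1$. We prove by induction on $k$, simultaneously for all $\Phi$, that
$$|E\Phi^{[k]}|\le2C_1(k+1)n^{1/2}\epsilon_n.\tag{16}$$
Because $\kappa\le c_0/\log n$, the right side is at most $n^{-4}$ for small $c_0$.

For $k=0$, the fixed point is zero, so $\Phi^{[0]}=0$. Suppose that (16) holds at $k-1$. Then $\Pr(\mathcal E_{k-1}^c)\le\epsilon_n$ by Lemma 3.

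Configurations $k-1$ and $k$ share all pairs except the $k$th. Call these shared pairs *regular* if every choice of the $k$th pair gives $M\le b/2$ and $\|u\|_\infty\le3\delta/4$. By Lemma 2, they are regular on $\mathcal E_{k-1}$. They therefore fail to be regular with probability at most $\epsilon_n$.

Condition on regular shared pairs. Write $u(w,a)$ for the fixed point when the $k$th pair is $(w,a)$. Uniform contraction makes it continuous in $w$ on $|w|\le R$. Near this fixed point $\chi$ is the identity, so the equation is holomorphic, and $I-J$ is invertible. By the implicit function theorem, $u(w,a)$ is holomorphic for $|w|<R$.

At $w=0$, neither the fixed point $u^\circ$ nor the derivative $J^\circ$ depends on $a$. Moreover,
$$\partial_wu(0,a)=(I-J^\circ)^{-1}Ke_k\{a-\sigma(\eta_k+u_k^\circ)\}.$$
It follows that $\Phi(0,a)+\partial_w\Phi(0,a)$ is affine in $a$. By (5), this expression is the expectation of $\Phi(\zeta_k,a)$ over $\zeta_k$.

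The variable $A_k$ has mean $\pi_k$ and is independent of $\zeta_k$ and of the shared pairs. Hence $\Phi^{[k]}$ and $\Phi^{[k-1]}$ have the same conditional expectation whenever the shared pairs are regular. Thus
$$|E\Phi^{[k]}-E\Phi^{[k-1]}|\le2C_1n^{1/2}\epsilon_n,$$
which proves (16). □

### 5.4. Proof of Theorem 1

Write $u=u^{[N]}$ and $\mathcal E=\mathcal E_N$. Lemmas 3 and 4 give $E|u_j|^2\le C\kappa$ and, after reducing $c_0$ if necessary, $\Pr(\mathcal E^c)\le n^{-4}$. Define the nonlinear remainder
$$\rho_j=\zeta_j\{s_j(u_j)-\pi_j\}-v_ju_j.$$
Then $|E\rho_j|\le2n^{-4}$ and $\|\rho\|\le Cn^{1/2}$. We claim that
$$E|y^{\rm T}\rho|^2\le C\kappa\|y\|^2\qquad(y\in\mathbb R^N).\tag{17}$$

Replace the $i$th pair by an independent copy $(\zeta_i',A_i')$. On $\mathcal E$, truncation is inactive both before and after the replacement. By (12),
$$\rho_j^{(i)}-\rho_j=1(j=i)(\zeta_i'-\zeta_i)\{\sigma(\eta_i+u_i^{(i)})-\pi_i\}+\{\zeta_j\sigma'(\eta_j+u_j)-v_j\}d_{ji}+O(Q_{ji}).$$
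Put $\tilde y_j=y_j\{\zeta_j\sigma'(\eta_j+u_j)-v_j\}$. Lemma 2 is deterministic, so it applies to this random vector. On $\mathcal E$ it gives
$$\sum_i|y^{\rm T}(\rho^{(i)}-\rho)|^2\le C\sum_iy_i^2|u_i|^2+C\|H\tilde y\|^2+C\kappa^2\|y\|^2.\tag{18}$$

We have $\tilde y_j=y_jv_j(\zeta_j-1)+O(|y_j||u_j|)$. The weights are independent with mean one, so
$$E\|H\tilde y\|^2\le C\sum_jH_{jj}y_j^2+C\sum_jy_j^2E|u_j|^2\le C\kappa\|y\|^2.$$
Off $\mathcal E$, the left side of (18) is at most $Cn^2\|y\|^2$. The variance inequality in (10) and the bound on $E\rho$ now prove (17).

On $\mathcal E$ we have $z=\eta+u$, and
$$\zeta\circ\{A-\sigma(z)\}=\zeta\circ\varepsilon-Du-\rho.$$
The matrix $K$ annihilates the left side. Therefore, on $\mathcal E$,
$$z-\eta=K(\zeta\circ\varepsilon-\rho),\qquad \zeta\circ\{A-\sigma(z)\}=(I-DK)(\zeta\circ\varepsilon-\rho).$$
Off $\mathcal E$, both sides of each identity have norm at most $Cn^{1/2}$. Average over the weights, using $E_\zeta(\zeta\circ\varepsilon)=\varepsilon$, and take real parts. The theorem follows from (17), Jensen's inequality and the bound on $E\rho$.

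With $T$ draws of the weights, the average of $\zeta\circ\varepsilon$ differs from $\varepsilon$ by independent centered coordinates of variance at most $C/T$. The other bounds are unchanged by convexity. This proves the remaining assertion of Remark 1. □

### 5.5. Proof of Corollary 1

Since $\mathcal Z$ is convex and closed under conjugation, it contains $\hat\eta$. By (4), (12) and Theorem 1,
$$\|\hat K\|\le2/b,\qquad E(\hat\eta_i-\eta_i)^2\le C\kappa,\qquad E\|(\hat D-D)x\|^2\le C\kappa\|x\|^2\tag{19}$$
for every fixed $x\in\mathbb R^N$. These bounds do not require full rank.

Take $y=\mathbf W(\mathbf W^{\rm T}\mathbf W)^{-1}a$. Then
$$a^{\rm T}(\tilde\gamma-\gamma)=y^{\rm T}K\varepsilon+y^{\rm T}r_1.$$
The first term has variance $y^{\rm T}Ky=a^{\rm T}\mathcal I^{-1}a\ge4\|y\|^2$. Theorem 1 thus gives the mean squared error formula.

The coefficients of the first term satisfy $|(Ky)_i|\le C\kappa^{1/2}\|y\|$, so Lindeberg's condition holds. Finally, $\hat K-K=\hat K(D-\hat D)K$, and (19) gives $y^{\rm T}\hat Ky/(y^{\rm T}Ky)\to_p1$. □

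### 5.6. Proof of Theorem 2

**The design conditions.** Let $\mathcal D_k$ be the event that (4) holds for the retained set $S_k$. It depends only on the predictors in fold $k$. We first show that
$$\Pr(\mathcal D_k^c)\le Cn^{-3},\qquad E\{v(W)\tilde W\tilde W^{\rm T}\}\ge I/C,\tag{20}$$
the second statement applying whenever $\tilde W$ is defined. Both are immediate under (C1).

Under (C2), we use Vershynin (2012, Theorem 5.39). With probability at least $1-2e^{-c_Lt^2}$, a matrix of $m$ independent rows distributed as $\tilde W^{\rm T}$ has singular values between $m^{1/2}-C_Lp^{1/2}-t$ and $m^{1/2}+C_Lp^{1/2}+t$.

Apply this to a fold and to all its subsets of size $\lfloor a_0n\rfloor$, with $t=n^{1/2}/20$. There are at most $(e/a_0)^{a_0n}$ such subsets. If $a_0=a_0(L)$ and the constant $c$ in (C2) are small enough, then with probability at least $1-Ce^{-n/C}$,
$$\frac n4I\le\sum_{i\in\text{fold}}\tilde W_i\tilde W_i^{\rm T}\le nI,\qquad \sum_{i\in S}\tilde W_i\tilde W_i^{\rm T}\le\frac n8I\quad\text{whenever }|S|\le a_0n.$$
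On this event $\|\eta\|^2\le nB^2$. Any $x$ with $\|x\|^2\le nB^2$ has at most $a_0n$ coordinates exceeding $Ba_0^{-1/2}$ in absolute value. Thus (4) holds for the whole fold with $b=\sigma'(Ba_0^{-1/2})/8$.

This choice of $b$ fixes $c_0$ and $\ell_n$. After reducing $c$ again, a $1/2$-net of the unit sphere gives
$$\Pr(\|\tilde W\|^2>\ell_n)\le2\cdot5^pe^{-\ell_n/(4L^2)}\le2e^{-\ell_n/(8L^2)}.$$
Except with probability $Cn^{-3}$, all leverages are therefore at most $4\ell_n/n\le\kappa_n$, and no observation is deleted. This proves the first part of (20).

Fourth moments of $a^{\rm T}\tilde W$ are bounded over unit vectors $a$. The Cauchy–Schwarz inequality therefore gives $\omega_n\to0$, as used in Proposition 1. It also gives
$$E\{v(W)(a^{\rm T}\tilde W)^2\}\ge\sigma'(T)(1-CB/T)$$
for every $T>0$. A large fixed $T$ proves the second part of (20).

**Part (a).** On $\mathcal D_k$, define $t=(I-KD)\{\tau^*(W_i)\}_{i\in S_k}$ within $S_k$. Put $t_i=0$ for deleted observations, and throughout fold $k$ if $\mathcal D_k$ fails. The $t_i$ depend only on the predictors, and $\sum_it_i^2\le Cn$. Let
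$$\theta^\circ=\mathbb P_nY-n^{-1}\sum_it_i\varepsilon_i.$$

Apply Theorem 1 conditionally on the predictors in fold $k$ and on all data in the other fold. Off $\mathcal D_k$, use $|\hat e_i|\le2R$ and (20). This yields
$$|E\hat\theta-\theta|\le Cn^{-3},\qquad nE(\hat\theta-\theta^\circ)^2\le C(\Delta_n^2+1/\log n).\tag{21}$$

The variable $\theta^\circ$ has mean $\theta$. Since $E(Y_i\varepsilon_i\mid W_i)=v_i\tau(W_i)$,
$$n\,{\rm var}(\theta^\circ)={\rm var}(Y)+n^{-1}E\sum_iv_i\{t_i^2-2t_i\tau(W_i)\}.$$
This is bounded. If $\tau^*=\tau$, weighted orthogonality gives $\sum_iv_it_i\tau(W_i)=\sum_iv_it_i^2$, so it is at most ${\rm var}(Y)$. Part (a) follows from (21).

**Part (b).** Put $g_i=\tau^*_\perp(W_i)$. By (21), it suffices to prove in each fold that
$$E\sum_i(t_i-g_i)^2\le Cn(\omega_n+1/\log n).\tag{22}$$
By (20), $\|\Sigma^{1/2}\beta_{\tau^*}\|\le C$. Consequently,
$$Eg_i^2\le C,\qquad g_i^2\le C(1+\|\tilde W_i\|^2),\qquad E\{g_i^21(\|\tilde W_i\|^2>\ell_n)\}\le C\omega_n.\tag{23}$$
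So (22) is immediate if $\omega_n>1/2$.

Otherwise, let $S^\circ$ consist of the observations in the fold with $\|\tilde W_i\|^2\le\ell_n$. We have $E\{\tilde W\tilde W^{\rm T}1(\|\tilde W\|^2\le\ell_n)\}\ge I/2$, and taking traces gives $p\le2\ell_n\le n$. By (11),
$$\sum_{i\in S^\circ}\tilde W_i\tilde W_i^{\rm T}\ge\frac n{12}I\tag{24}$$
except with probability at most $ne^{-n/(48\ell_n)}\le n^{-2}$. By (23), the event on which (24) or $\mathcal D_k$ fails contributes at most $C(1+n\omega_n)$ to (22).

Suppose that both hold. The leverages within $S^\circ$ are at most $12\ell_n/n=\kappa_n$, so $S^\circ\subset S_k$. Within $S_k$ we have $t-g=-KDg$, because $I-KD$ annihilates linear functions of the predictors. Splitting $g$ into its parts on and off $S^\circ$ gives
$$\sum_i(t_i-g_i)^2\le C\sum_{i\notin S^\circ}g_i^2+\frac Cn\Big\|\sum_{i\in S^\circ}v_ig_i\tilde W_i\Big\|^2.$$

The first term has expectation at most $Cn\omega_n$. For the second, the definition of $\tau^*_\perp$ gives $E(v_ig_i\tilde W_i)=0$. By the Cauchy–Schwarz inequality, the mean of $v_ig_i\tilde W_i1(i\in S^\circ)$ has squared norm at most $C\omega_n$. Its second moment is at most $C\ell_n$. By independence, the second term has expectation at most $C(n\omega_n+\ell_n)$. This proves (22).

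**Part (c).** By (23), $|\phi^*|=o(n^{1/2})$ uniformly on $\{\|\tilde W\|^2\le\ell_n\}$, and its second moment on the complement tends to zero. Lindeberg's condition follows. It gives both the normal limit for $\mathbb P_n\phi^*$ and $\mathbb P_n(\phi^*)^2/E(\phi^*)^2\to_p1$.

On $\mathcal D_k$ we have $\hat KDt=0$, so within $S_k$,
$$\hat t-t=(I-\hat K\hat D)(\hat\tau_k-\tau^*)-\hat K(\hat D-D)t.$$
By (19), both $\sum_i(\hat t_i-t_i)^2$ and $\sum_it_i^2\{\sigma(\hat\eta_i)-\pi_i\}^2$ are $o_p(n)$. Together with (22) and part (a), this shows that $\hat V-\mathbb P_n(\phi^*)^2\to_p0$. Part (b) completes the proof. □

### 5.7. Proofs of Theorem 3 and Corollary 2

**The family.** Put $q_n=n^{-1/8}$. Let $\mathcal P_n$ consist of the laws (9) for which $\gamma\in[-B,B]^p$ has at most $2q_np$ nonzero coordinates. Write $\bar\gamma=p^{-1}\sum_j\gamma_j$. Then $\theta=\alpha\tanh(\bar\gamma/2)$. Uniformly over $\mathcal P_n$,
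$$\bar\gamma\to0,\qquad v_0:=\sigma'(\bar\gamma)\to1/4,\qquad \bar h:=p^{-1}\sum_j1/\sigma'(\gamma_j)\to4.$$
In particular, ${\rm var}(Y)=\alpha-\theta^2\to\alpha$.

The information matrix for one observation is
$$\mathcal I_1=\alpha v_0w_0w_0^{\rm T}+\frac{1-\alpha}p\,{\rm diag}\{\sigma'(\gamma_j)\}.$$
The rank-one inverse formula gives $w_0^{\rm T}\mathcal I_1^{-1}w_0=\{\alpha v_0+(1-\alpha)/\bar h\}^{-1}\to4$. Since $\tau(W)=2\cdot1(W=w_0)$, equation (3) yields
$$V_{\rm eff}={\rm var}(Y)-4\alpha v_0+(2\alpha v_0)^2w_0^{\rm T}\mathcal I_1^{-1}w_0\to\alpha^2.$$

**The priors.** Let $d=\sigma(B)-1/2$, and let $m$ be the largest odd integer not exceeding $\log n/\{8\log(e/d)\}$. Put $x_k=1/2+kd/m$ for $0\le k\le m$. Define a probability law $G_+$ by assigning mass $2^{1-m}\binom mk$ to ${\rm logit}(x_k)$ for each odd $k$. Define $G_-$ in the same way using even $k$.

The integral of $F\{\sigma(x)\}$ against $G_+-G_-$ is $2^{1-m}$ times the $m$th forward difference of $F$ on this grid. It therefore vanishes for polynomials $F$ of degree less than $m$. For $x\in[1/2,1)$ and odd $m$,
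$${\rm logit}^{(m)}(x)=(m-1)!\{x^{-m}+(1-x)^{-m}\}\ge(m-1)!\,2^m.$$
The mean value theorem for differences now gives
$$\mu_n:=\int x\,d(G_+-G_-)(x)\ge2(d/m)^m(m-1)!\ge\frac2m(d/e)^m\ge\frac{2n^{-1/8}}m.$$

Let $\check G_\pm$ be the reflections of $G_\pm$ about zero, and let $\delta_0$ be the point mass at zero. For fixed real $t$, put $s=4t/(n^{1/2}q_n\mu_n)$, which tends to zero. For large $n$,
$$G_t=(1-q_n)\delta_0+\frac{q_n}4\{(1+s)G_++(1-s)G_-+\check G_++\check G_-\}$$
is a probability law on $[-B,B]$ with mean $t/n^{1/2}$.

Draw the $\gamma_j$ independently from $G_t$. The resulting law belongs to $\mathcal P_n$ with probability tending to one, and
$$E(n^{1/2}\bar\gamma-t)^2\le nq_nB^2/p\to0.\tag{25}$$
In particular, $n^{1/2}\theta=\alpha t/2+o_p(1)$.

**The small strata carry no information about $t$.** The probability that some small stratum contains at least $m$ observations is at most
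$$p\Big(\frac{en}{pm}\Big)^m=\frac{en}m\Big(\frac{en}{pm}\Big)^{m-1}.$$
Since $m\asymp\log n$, this tends to zero when $C_B$ is large enough.

In a stratum with fewer than $m$ observations, the probability of any exposure sequence is a polynomial in $\sigma(\gamma_j)$ of degree less than $m$. Its integral under $G_t$ does not depend on $t$. Given the predictors, the small strata are independent under the prior mixture. Their joint law is therefore free of $t$, up to $o(1)$ in total variation.

**The reference group.** Conditionally on $\gamma$ and the predictors, replace the exposures in the reference group by independent Bernoulli variables with mean $\sigma(t/n^{1/2})$. The Hellinger bound for product laws shows that this changes the mixture by at most $CE|n^{1/2}\bar\gamma-t|$ in total variation. By (25), the change tends to zero.

Up to vanishing total variation and a randomization free of $t$, the data now consist of $n$ independent copies of $\{1(W=w_0),A\,1(W=w_0)\}$. These come from a smooth one-parameter model at parameter $t/n^{1/2}$, with Fisher information $\alpha/4$ at zero. The efficient variance for the target $\alpha t/2$ is $(\alpha/2)^2/(\alpha/4)=\alpha$.

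Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) with the loss $\min(x^2,M_0)$. It states that the supremum, over finite sets of values of $t$, of the lower limit of the maximum risk is at least $E\min(\alpha Z^2,M_0)$, where $Z\sim N(0,1)$. The loss is bounded and uniformly continuous, so the preceding approximations do not affect this bound. Letting $M_0\to\infty$ proves Theorem 3.

For Corollary 2, take $p$ groups of $m-1$ observations each, along the infinite sequence of $n$ divisible by $m-1$. Then $\kappa=1/(m-1)\asymp1/\log n$, and the Cramér–Rao bound for $\bar\gamma$ is $\bar h/n\le1/\{n\sigma'(B)\}$. The mixture laws of the data under $G_t$ are exactly equal for all $t$, while (25) still holds. Since $t$ can be arbitrarily large, no estimator of $\bar\gamma$ is uniformly root-$n$ consistent. □
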